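# Cluster Size Thresholds for Local Subspace Identification of 1D Homogeneous Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper asks how many adjacent subsystems must be measured to identify a long chain of identical LTI systems when all signals outside the measured cluster are unknown. Yu, Verhaegen and Hansson gave sufficient conditions under which a non-convex rank minimization recovers finitely many Markov parameters. We give a necessary and sufficient condition. Suppose that the data are noise-free and informative, the cluster is far enough from the ends, the subsystem order is unknown, and the chain is controllable at one spatial frequency. Then the Markov parameters are identifiable if and only if the cluster size exceeds an invariant $\mu$, the spatial lag, and in that case linear algebra computes them. If the two coupling matrices have total rank $\delta$, then $\mu\le\delta$. For a generic subsystem with $n$ states and $p\le n$ outputs, $\mu=\lceil\delta/p\rceil$. With random inputs, the required record length does not depend on the network size. The same holds for the estimation error in uniformly stable networks with white Gaussian inputs and output noise. Finally, given a bound on its order, a generic subsystem with full-rank couplings and at least two inputs or two outputs is realized up to similarity by linear algebra.**

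## I. Introduction

Chains of identical systems describe vehicle platoons and discretized partial differential equations, and their control has been studied extensively [2]. For a long chain, identification has to rely on measurements from a small cluster. The unmeasured states next to the cluster then act on it as unknown inputs.

Several methods deal with these unknown inputs. Haber and Verhaegen [3] approximate the neighboring states from nearby data. Matni and Rantzer [4] separate local from global dynamics by a nuclear norm heuristic, assuming that the measurements outnumber the hidden interconnection signals. The closest work is that of Yu, Verhaegen and Hansson [1]. Their main theorem gives sufficient conditions for a structured rank minimization to determine the first Markov parameters of a homogeneous chain. They obtain the system matrices from a second non-convex problem. Later subspace methods [5], [6] identify individual systems in a network. In particular, [6] covers heterogeneous networks by subspace intersections and proves consistency under sufficient conditions, so local identification by linear algebra is not new in itself. The recent prediction error method of [7] uses measured boundary signals. To our knowledge, none of these works determines how large the cluster has to be.

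In this paper, that size is determined for homogeneous chains of unknown order, under a controllability assumption that holds generically. We describe the chain by input-output equations in space and time, as is done in [8], and read these equations from the left kernel of a data matrix. The guiding idea comes from behavioral system theory, where a time window determines a system once it is longer than the lag [9], [10]. Restrictions of 2D behaviors to strips have also been used, for controllability analysis, in [11].

The results improve on [1] in three ways. Throughout, the data must be informative and the cluster must lie away from the ends of the chain.

*First*, the cluster size is characterized exactly (Theorems 1 and 2). For a generic subsystem with $n$ states, $p\le n$ outputs and full-rank couplings, it is $\lceil 2n/p\rceil+1$. The conditions of [1] need more than $4n/p-2$ subsystems. They also exclude couplings of rank below $n-p$, and all single-output subsystems with $n\ge2$. Both classes are covered here.

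*Second*, the rank minimization is replaced by a null space computation and a linear system. This works in every case covered by the main theorem of [1] and yields any number of Markov parameters. For random inputs, the record length is independent of the network size, whereas the excitation condition of [1] makes it at least quadratic. Theorem 3 gives an error bound for stable networks with Gaussian output noise.

*Third*, the realization step is also made linear, under weaker rank conditions than in [1] (Theorem 4).

Section II sets up the problems, and Section III examines the conditions of [1]. Sections IV and V treat the Markov parameters and the realization. Section VI contains examples and Section VII concludes. The longer proofs are in the appendices.

We write $\mathbf e_t$ for a standard basis vector and $K=\mathbb R(q)$ for the field of rational functions in $q$. The normal rank of a polynomial matrix is its rank over the rational functions. A Laurent polynomial in $z$ has *bandwidth* $j$ if its exponents lie in $[-j,j]$. A property is *generic* if it holds outside the zero set of a nonzero polynomial in the parameters.

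## II. Preliminaries and Problem Definition

The network consists of $N$ copies of a subsystem $\Sigma=(A,A_l,A_r,B,C)$:

$$
\begin{aligned}
x_i(k+1)&=Ax_i(k)+A_lx_{i-1}(k)+A_rx_{i+1}(k)+Bu_i(k),\\
y_i(k)&=Cx_i(k)+e_i(k),\qquad i=1,\dots,N,
\end{aligned}\tag{1}
$$

with $x_0=x_{N+1}=0$, $x_i\in\mathbb R^n$, $u_i\in\mathbb R^m$ and $y_i\in\mathbb R^p$. The matrices of the global system are $\mathcal A,\mathcal B,\mathcal C$. The noise $e$ is zero except in Theorem 3. Put

$$r_l=\operatorname{rank}A_l,\qquad r_r=\operatorname{rank}A_r,\qquad \delta=r_l+r_r .$$

Let $z$ and $q$ be the forward shifts in $i$ and $k$, and define

$$
\Lambda(z)=A_lz^{-1}+A+A_rz,\qquad F_j(z)=C\Lambda(z)^jB,
$$
$$
H(z,q)=C(qI-\Lambda(z))^{-1}B=\sum_{j\ge0}F_j(z)q^{-j-1}.
$$

The coefficients of the $F_j$ are the *Markov parameters*. They are the entries of the second-layer Toeplitz part in [1]. We also write

$$H=\Psi/\chi,\qquad \chi=\det(qI-\Lambda),\qquad \Psi=C\operatorname{adj}(qI-\Lambda)B. \tag{2}$$

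A minor of $X+tY$ has degree at most $\operatorname{rank}Y$ in $t$. Hence the exponents of $z$ in $\chi$ and $\Psi$ lie in $[-r_l,r_r]$.

The measured cluster consists of the $L$ sites $a,\dots,a+L-1$. Its *margin* $D=\min\{a-1,\,N-a-L+1\}$ is the smaller of the numbers of sites on its two sides. For a depth $s$, let $w(k)$ stack $y_{a+l}(k+t)$ and $u_{a+l}(k+t)$ for $0\le l<L$ and $0\le t<s$. The data matrix is

$$W=[\,w(0)\ \cdots\ w(h-1)\,]\in\mathbb R^{d\times h},\qquad d=sL(p+m).$$

We identify a row $f\in\mathbb R^{1\times d}$ with a pair $(\eta,\zeta)$ of polynomial rows, of degree less than $L$ in $z$ and less than $s$ in $q$, through

$$fw(k)=\big(\eta(z,q)y-\zeta(z,q)u\big)_a(k).$$

**Definition 1.** *The pair $(\eta,\zeta)$ is a relation if $\eta H=\zeta$. The real vector space of relations is denoted by $\mathcal N_{L,s}$. The data are informative if the left kernel of $W$ is contained in $\mathcal N_{L,s}$.*

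Lemma 2 below gives conditions on the input that make the data informative.

**Definition 2.** *The spatial lag $\mu$ is the least integer such that $H=P^{-1}Q$ for polynomial matrices $P(z,q)$ and $Q(z,q)$ of degree at most $\mu$ in $z$, with $\det P\not\equiv0$.*

Multiplying $\chi$ and $\Psi$ in (2) by $z^{r_l}$ shows that

$$\mu\le\delta\le2n. \tag{3}$$

As in [1], there are two problems.

**Problem 1:** Determine the Markov parameters from the inputs and outputs of the cluster. The order $n$ and the inputs outside the cluster are unknown.

**Problem 2:** Determine $n$, and $\Sigma$ up to a constant similarity transformation, from the Markov parameters.

The following assumption is used only where it is named.

**Assumption A.1.** The pair $(\Lambda(z),B)$ is controllable for at least one complex $z\ne0$.

## III. Limits of the existing conditions

The outputs $y_{a+l}(t)$ with $0\le t<j$ and $t\le l\le L-1-t$ depend only on the initial states and the inputs inside the cluster. Let $\mathbf O_{L,j}$ be the matrix that maps those initial states to these outputs. This is the time-varying observability matrix of [1]. Theorem 1 of [1] assumes, among other things, that

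$$L=2R+1,\qquad R\ge s-1,\qquad \mathbf O_{L,s-1}\text{ has full column rank}. \tag{4}$$

This forces the following property, which will reappear in Section V.

**Assumption A.2.** The pairs $(A_l,C)$ and $(A_r,C)$ are observable, and so is $(\Lambda(z),C)$ for every complex $z\neq0$.

**Proposition 1.** *If some $\mathbf O_{L,j}$ has full column rank, then A.2 holds. Condition* (4) *implies $r_l,r_r\ge n-p$ and $L>4n/p-2$. It cannot hold if $p=1$ and $n\ge2$.*

*Proof:* If $v$ is an unobservable vector of $(\Lambda(z_0),C)$, the initial state $x_{a+l}=z_0^lv$ is in the kernel of $\mathbf O_{L,j}$. If $v$ is unobservable for $(A_l,C)$, the state equal to $v$ at site $a$ and zero elsewhere is in the kernel. The case of $A_r$ is symmetric. This proves A.2, and the Hautus test at the eigenvalue zero gives $r_l,r_r\ge n-p$.

Under (4), $\mathbf O_{L,s-1}$ has $Ln$ columns and at most $pR(R+2)=p(L-1)(L+3)/4$ rows. Hence $L+2>4n/p$.

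For $p=1$, consider the determinant of the observability matrix of $(\Lambda(z),C)$. Its coefficients at $z^{\pm n(n-1)/2}$ are the observability determinants of $(A_r,C)$ and $(A_l,C)$. Both are nonzero, so for $n\ge2$ the determinant has a nonzero root. This contradicts A.2. ■

In addition, [1] assumes that the global input is persistently exciting of order $Nn+s$. This takes at least $Nm(Nn+s)$ samples.

## IV. Identifying the Markov parameters

### A. Relations and informative data

For a pair $f=(\eta,\zeta)$ with $\eta=\sum_{t<s}\eta_t(z)q^t$, define

$$
\rho(z)=\sum_{t<s}\eta_tC\Lambda^t,\qquad
\xi(z,q)=\sum_{t<s}\sum_{j<t}\eta_tC\Lambda^jq^{t-1-j}.
$$

These are the remainder and the quotient in the division

$$\eta C=\xi(qI-\Lambda)+\rho. \tag{5}$$

**Lemma 1.**

1) *Suppose that $1\le a+l\le N$ for every exponent $l$ of $z$ in $\xi$, as is the case when $D\ge s-1$. Then every trajectory satisfies*
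$$fw(k)=\big(\rho x+(\xi B-\zeta)u\big)_a(k). \tag{6}$$
2) *The pair $f$ is a relation if and only if $\xi B=\zeta$ and $\rho\Lambda^jB=0$ for $0\le j<n$.*
3) *Under A.1, $f$ is a relation if and only if $\xi B=\zeta$ and $\rho=0$.*

*Proof:* For 1), apply (5) to $x$ and use $(qI-\Lambda)x=Bu$ at the sites that occur in $\xi$. Next, (5) gives

$$\eta H-\zeta=(\xi B-\zeta)+\sum_{j\ge0}\rho\Lambda^jB\,q^{-j-1}.$$

The first term is polynomial in $q$, so 2) follows from the Cayley–Hamilton theorem. Under A.1, the matrix $[B\ \Lambda B\ \cdots\ \Lambda^{n-1}B]$ has normal rank $n$, which gives 3). ■

**Lemma 2.** *For any initial state, the data are informative under condition* (E1)*, and almost surely informative under condition* (E2).

(E1) *$D\ge s-1$, the pair $(\mathcal A,\mathcal B)$ is controllable, and the global input on the record is persistently exciting of order $Nn+s$.*

(E2) *$D\ge s+n$, $h\ge d(s+n)$, and each global input $u(k)$ has a density conditionally on $x(0),u(0),\dots,u(k-1)$.*

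*Proof:* Under (E1), the matrix with columns $(x(k),u(k),\dots,u(k+s-1))$ has full row rank [12, Corollary 2]. If $fW=0$, then (6) forces $\rho=0$ and $\xi B=\zeta$. So $f$ is a relation.

Under (E2), substitute the state equation $n$ times in (6). For $k\ge n$ this gives

$$
fw(k)=(\rho\Lambda^nx)_a(k-n)+\sum_{j<n}(\rho\Lambda^jBu)_a(k-1-j)+\big((\xi B-\zeta)u\big)_a(k), \tag{7}
$$

and every site involved lies in $[1,N]$. By Lemma 1, the coefficients of the inputs in (7) all vanish if and only if $f$ is a relation.

Put $k_j=j(s+n)+n$, and let $V_j$ be the span of $w(k_0),\dots,w(k_{j-1})$. This space is determined by $x(0)$ and the inputs before time $k_j-n$. Suppose that $V_j^\perp\not\subseteq\mathcal N_{L,s}$. Project the standard basis onto $V_j^\perp$, and let $f$ be the first projection that is not a relation. Given the past, (7) is a non-constant affine function of inputs that have a joint density. Thus $fw(k_j)\ne0$ almost surely, and $\dim V_{j+1}>\dim V_j$. The dimension cannot exceed $d$, so $V_d^\perp\subseteq\mathcal N_{L,s}$ almost surely. ■

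Condition (E1) is assumed in [1]. Condition (E2) needs neither stability nor controllability, and its record length does not involve $N$. It allows inputs that are correlated in space and time.

### B. The cluster size threshold

**Algorithm 1** (the first $J$ Markov polynomials).

*Step 1.* Compute a basis of the left kernel of $W$. Stack its $\eta$-parts into $P=\sum_tP_t(z)q^t$ and its $\zeta$-parts into $Q=\sum_tQ_t(z)q^t$.

*Step 2.* Test whether $P$ has normal rank $p$. If it does not, stop.

*Step 3.* Put $J'=J+p(s-1)$, and $Q_t=0$ for $t<0$. Find $p\times m$ Laurent polynomial matrices $X_j$ of bandwidth $j$ that solve the linear equations

$$\sum_{i=0}^{\min\{j,s-1\}}P_{s-1-i}(z)X_{j-i}(z)=Q_{s-2-j}(z),\qquad 0\le j<J'. \tag{8}$$

Return $X_0,\dots,X_{J-1}$.

The normal rank in Step 2 is the largest rank of $P$ on any grid of $pL\times ps$ points. The number of arithmetic operations is therefore polynomial in $d$, $h$ and $J$, and does not involve $N$.

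A *local record* is the restriction of $(u,y)$ to the cluster and to a finite time interval, for a network that was at rest at some earlier time.

**Theorem 1.**

1) *Let $D\ge s-1$ and let the data be informative. Whenever the test in Step 2 is passed, Algorithm 1 returns $F_0,\dots,F_{J-1}$, for any $J$. The test is passed in each of the following cases:*

   (a) *A.1 holds, $L\ge\mu+1$ and $s>(\mu+\delta+1)n$;*

   (b) *$L\ge\delta+1$ and $s\ge n+1$;*

   (c) *condition* (4) *holds.*

2) *Let A.1 hold and let $L\le\mu$. There are a subsystem $\Sigma'$ of larger order, with different Markov parameters, and a constant $D_0$ with the following property. Whenever $D\ge D_0$, the networks built from $\Sigma$ and $\Sigma'$ have the same local records of every length. Data are informative for one network if and only if they are informative for the other, and the second network is stable if the first is.*

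The two parts are proved in Appendices A and B. Under A.1, they show that $\mu+1$ is exactly the number of adjacent subsystems needed for Problem 1. Case (b) combined with (E2) applies to every subsystem, with no assumption on its matrices.

**Remark 1.** The hypotheses of [1, Theorem 1] imply (E1) and (c), and its conclusion is the recovery of $F_0,\dots,F_{s-2}$. Algorithm 1 recovers these and all later $F_j$. It does not need the full row rank of $[A_l\ B]$ and $[A_r\ B]$, the minimality of the cluster model, or the condition on its observability index.

The next theorem evaluates the threshold. For prescribed coupling ranks, genericity refers to $A$, $B$, $C$ and the factors in $A_l=U_lV_l^T$ and $A_r=U_rV_r^T$, which have $r_l$ and $r_r$ columns respectively.

**Theorem 2.** *Fix $m\ge1$, $1\le p\le n$ and $0\le r_l,r_r\le n$. A generic subsystem with these dimensions satisfies A.1 and has the following properties.*

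1) *Its spatial lag is $\mu=\lceil\delta/p\rceil$.*
2) *In case* (a) *of Theorem 1, the depth $s>(\mu+1)n$ suffices.*
3) *If $L\le\delta/p$ and $D\ge4n$, every finite sequence of cluster inputs and outputs is a local record.*

The proof is in Appendix C.

**Remark 2.** Part 2) of Theorem 1 uses the fact that the order is unknown, and $\Sigma'$ is not claimed to be minimal. Part 3) of Theorem 2 has neither limitation: it shows that generic subsystems of the same known order are indistinguishable when $L\le\delta/p$. For known order, the generic threshold is therefore exact when $p$ divides $\delta$. Otherwise the single size $L=\lceil\delta/p\rceil$ is left undecided. Both lower bounds treat the outside inputs as arbitrary. They do not cover methods that use prior statistical knowledge about those inputs.

### C. Measurement noise

For noisy data we use a bias correction of Koopmans–Levin type [13]. Let $\hat\Gamma=WW^T/h$, and let $E_y$ be the coordinate projector onto the output entries of $w$.

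1) Let $\hat\sigma^2$ be the smallest eigenvalue of the Schur complement of the input block of $\hat\Gamma$.
2) Let $\hat\Pi$ be the spectral projector of $\hat\Gamma-\hat\sigma^2E_y$ for the eigenvalues below $h^{-1/4}$. Form $P$ and $Q$ from its rows.
3) Solve (8) with the pseudo-inverse, after setting singular values below $h^{-1/4}$ to zero. Call the result $\hat F_j$.

**Theorem 3.** *Suppose that:*

1) *A.1 holds, $D\ge s+n$, and case* (a) *or* (b) *of Theorem 1 applies;*
2) *$\sum_{k\ge0}\|\mathcal A^k\|\le\gamma$, and the network is in its stationary regime;*
3) *$u$ is zero-mean white Gaussian with covariance between $\alpha I$ and $\beta I$, where $\alpha>0$;*
4) *$e$ is zero-mean white Gaussian, independent of $u$, with covariance $\sigma^2I$ and $\sigma$ unknown.*

*There is a constant $c$, depending only on $\Sigma,L,s,J,\alpha,\beta,\gamma,\sigma$, such that for $0<\varepsilon<1$ and $h\ge c\log^2(2/\varepsilon)$,*

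$$\max_{j<J}\|\hat F_j-F_j\|\le c\sqrt{\frac{\log(2/\varepsilon)}{h}}$$

*with probability at least $1-\varepsilon$. The norm is the Euclidean norm of the coefficients.*

The proof is in Appendix D.

## V. State-space realization of a single subsystem

Applying the Ho–Kalman method [14] at each $z$ would leave a similarity transformation that depends on $z$. The same ambiguity is known for frozen parameter-varying models [15]. We remove it with a constraint on bandwidths.

Let $\nu\ge n$ be a known bound, and form

$$
\mathcal H(z)=[F_{i+j}(z)]_{0\le i\le\nu,\ 0\le j<\nu}=\mathcal O(z)\mathcal R(z),
$$

where $\mathcal O$ has the block rows $C,C\Lambda,\dots,C\Lambda^\nu$ and $\mathcal R=[B\ \cdots\ \Lambda^{\nu-1}B]$. Consider columns $g$ with blocks $g_0,\dots,g_\nu$, where $g_j$ is a $p$-vector of Laurent polynomials of bandwidth $j$. Let $\mathcal G$ be the real vector space of such columns that lie in the column space of $\mathcal H$ over $\mathbb R(z)$.

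**Lemma 3.** *Under A.1 and A.2, $\mathcal G=\{\mathcal O(z)x: x\in\mathbb R^n\}$.*

*Proof:* By A.1, $\mathcal H$ and $\mathcal O$ have the same column space over $\mathbb R(z)$. So $\mathcal Ox\in\mathcal G$ for constant $x$.

Conversely, let $g=\mathcal Ox\in\mathcal G$ with $x$ rational. Suppose that $x$ has a pole at a finite $z_0\ne0$, with leading coefficient $v\neq0$. Since $g$ has no pole there, $\mathcal O(z_0)v=0$, contrary to A.2. Suppose that $x=vz^t+O(z^{t-1})$ at infinity, with $t\ge1$ and $v\ne0$. The coefficient of $z^{j+t}$ in $g_j$ is $CA_r^jv$, and it must vanish for all $j\le\nu$. This also contradicts A.2. A pole at zero is excluded in the same way, using $A_l$. Thus $x$ has no poles and is constant. ■

The space $\mathcal G$ can be computed by linear algebra. The matrix $\mathcal H(z)$ has rank $n$ at all but at most $2\nu^2$ nonzero points. Choose $2\nu(\nu+1)+1$ nonzero real points $z_t$ of maximal rank, and impose $g(z_t)\in\operatorname{range}\mathcal H(z_t)$. These conditions say that the minors of order $n+1$ of $[\mathcal O\ g]$ vanish at the $z_t$. The minors have bandwidth $\nu(\nu+1)$, so this is equivalent to $g\in\mathcal G$.

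**Algorithm 2** (realization from $F_0,\dots,F_{2\nu-1}$).

*Step 1.* Compute a matrix $\hat{\mathcal O}(z)$ whose columns form a basis of $\mathcal G$. Set $\hat n=\dim\mathcal G$, and let $\hat C$ be the first block row.

*Step 2.* Let $\hat{\mathcal O}^{\uparrow}$ and $\hat{\mathcal O}^{\downarrow}$ consist of the first and the last $\nu$ block rows, and let $\mathcal H_0$ be the first block column of $\mathcal H$. Solve the linear equations

$$\hat{\mathcal O}^{\uparrow}(\hat A_lz^{-1}+\hat A+\hat A_rz)=\hat{\mathcal O}^{\downarrow},\qquad \hat{\mathcal O}\hat B=\mathcal H_0. \tag{9}$$

The transposed subsystem $\Sigma^T=(A^T,A_l^T,A_r^T,C^T,B^T)$ has the Markov polynomials $F_j^T$. The algorithm may be applied to it instead.

**Theorem 4.**

1) *Under A.1 and A.2, Algorithm 2 returns $n$ and a subsystem similar to $\Sigma$. Every subsystem with the same Markov parameters has order at least $n$, and is similar to $\Sigma$ if its order is $n$.*
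2) *Let the five matrices be generic, without rank constraints. If $\max\{m,p\}\ge2$, then part 1) applies to $\Sigma$ or to $\Sigma^T$. If $m=p=1$ and $n\ge2$, the Markov parameters do not determine $\Sigma$ up to similarity.*

*Proof:* 1) By Lemma 3, $\hat{\mathcal O}=\mathcal OS$ with $S$ constant and invertible. Since $\hat{\mathcal O}^{\uparrow}$ has full column rank, the only solution of (9) is $S^{-1}\Lambda S$ and $S^{-1}B$. Also $\hat C=CS$.

Another realization gives a factorization $\mathcal H=\mathcal O'\mathcal R'$, so its order is at least the normal rank $n$. If its order is $n$, then $\mathcal O'$ has the same column space as $\mathcal H$, and its columns form a basis of $\mathcal G$. That realization solves (9) for this basis, so it is similar to $\Sigma$.

2) Assumption A.1 is generic. Assumption A.2 says that $(A_lz_0^2+Az_0z_1+A_rz_1^2,\,C)$ is observable at every point $[z_0:z_1]$ of the complex projective line. Projection along a projective variety preserves algebraic sets, so the parameters for which A.2 fails form an algebraic set. It is therefore enough to give one example with $p\ge2$.

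Take $A_l=A_r=\operatorname{diag}(j)$ and $A=\operatorname{diag}(j^2)$ for $j=1,\dots,n$, and let $C$ have the columns $\mathbf e_1+j\mathbf e_2$. The eigenvalue $j(z_0^2+z_1^2)+j^2z_0z_1$ is a non-constant polynomial in $j$ of degree at most two, so it takes no value three times. Any two columns of $C$ are independent, and the Hautus test gives A.2. The case $m\ge2$ follows by transposition.

If $m=p=1$, then $\Sigma$ and $\Sigma^T$ have the same Markov parameters. The similarity invariant $C(AA_r-A_rA)B$ changes sign under transposition, and it is generically nonzero for $n\ge2$. ■

By Proposition 1 and duality, the rank conditions of [1, Theorem 2] imply A.2 for both $\Sigma$ and $\Sigma^T$, and hence A.1. Theorem 4 needs A.2 on one side only, and a bound on the order in place of the order itself.

## VI. Examples

**Example 1.** The simulation in [1] has $N=40$, $n=3$ and $m=p=2$, and it measures 11 subsystems. For generic matrices of these sizes, $\delta=6$ and $\mu=3$. Take the four central subsystems, so that $D=18$, and take $s=13$. Under (E2), Theorems 1, 2 and 4 recover all five matrices up to similarity. Three central subsystems can produce any record whatsoever, even if the order is known.

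**Example 2.** Consider a platoon in which each vehicle feeds back the states of its neighbors. Let $m=p=1$, let $(A,B)$ be controllable, and let $A_l=Bc_l$ and $A_r=Bc_r$, with nonzero rows $C,c_l,c_r$. Write $g,g_l,g_r$ for the products of these three rows with $(qI-A)^{-1}B$. All three are nonzero, and

$$H=\frac{zg}{z-g_l-g_rz^2}.$$

This fraction is reduced over $K[z]$, so $\mu=\delta=2$. Assumption A.1 holds because feedback preserves controllability. By Theorem 1, three vehicles are necessary and sufficient for Problem 1, whatever the order $n$, and $s=n+1$ suffices. By Proposition 1, condition (4) fails for every cluster size when $n\ge2$.

## VII. Conclusion

For a homogeneous chain of unknown order that satisfies A.1, informative noise-free data from a cluster away from the ends determine the Markov parameters exactly when the cluster is wider than the spatial lag. For $p\le n$, the lag is generically the total coupling rank divided by the number of outputs, rounded up. The Markov parameters, and under A.2 also the system matrices, are obtained from linear equations. It remains open when knowledge of the order saves one subsystem in the case where $p$ does not divide $\delta$.

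## Appendix A
## Proof of Theorem 1, part 1)

We use two published facts on polynomial bases.

**(F1)** [16]. Let $\mathbb F$ be a field. Every $r$-dimensional space of row vectors over $\mathbb F(z)$ has a polynomial basis $b_1,\dots,b_r$, of degrees $\kappa_1\le\dots\le\kappa_r$, with the following property. The polynomial vectors of degree less than $L$ in the space are exactly the sums $\sum_tc_tb_t$ with polynomials $c_t$ of degree less than $L-\kappa_t$. The $\kappa_t$ are called the minimal indices.

**(F2)** [17]. The McMillan degree of a rational matrix equals its number of finite and infinite zeros plus the sum of the minimal indices of its left and right kernels. In particular, its left kernel has a polynomial basis whose degrees do not exceed the McMillan degree.

Let $\mathcal N_L$ be the $K$-space of pairs $(\eta,\zeta)$ over $K[z]$, of degree less than $L$, such that $\eta H=\zeta$.

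*Step I: the output is correct.* Informativity gives $PH=Q$. Comparing the coefficients of $q^{s-2-j}$ shows that the $F_j$ solve (8). For any solution, put $E=\sum_{j<J'}(X_j-F_j)q^{-j-1}$. Then $PE$ has degree at most $s-2-J'$ in $q$.

If the test is passed, $P$ has a nonsingular $p\times p$ submatrix. By the adjugate formula, its inverse has degree at most $(p-1)(s-1)$ in $q$. Hence

$$\deg_qE\le p(s-1)-1-J'=-J-1,$$

which means that $X_j=F_j$ for $j<J$.

It remains to find, in each case, $p$ pairs in the left kernel of $W$ whose $\eta$-parts are independent over $\mathbb R(z,q)$.

*Step II: case* (a). Put $L_0=\mu+1$. For a pair of degree less than $L_0$ in $z$, the exponents of $z$ in $\eta\Psi-\chi\zeta$ lie in $[-r_l,\,L_0-1+r_r]$. So this expression vanishes if and only if it vanishes at $L_0+\delta$ fixed distinct nonzero real points $z_t$.

Each $\chi(z_t,q)$ is monic in $q$, hence nonzero. Thus $\mathcal N_{L_0}$ is defined by the equations

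$$\eta(z_t,q)H(z_t,q)=\zeta(z_t,q),\qquad t=1,\dots,L_0+\delta .$$

They express $\mathcal N_{L_0}$ as the left kernel of a proper rational matrix in $q$. This matrix has $L_0+\delta$ block columns, each of McMillan degree at most $n$. By (F2), $\mathcal N_{L_0}$ has a basis that is polynomial in $q$, of degree at most $(L_0+\delta)n<s$.

This basis lies in $\mathcal N_{L,s}$. Its $\eta$-parts have normal rank $p$ by Definition 2. It annihilates $W$ by parts 1) and 3) of Lemma 1.

*Step III: case* (b). The rows of $(z^{r_l}\chi I_p,\ z^{r_l}\Psi)$ are relations of degree at most $\delta$ in $z$ and $n$ in $q$. They have $\rho=0$ by the Cayley–Hamilton theorem. By parts 1) and 2) of Lemma 1, they annihilate $W$.

*Step IV: case* (c). Since $\mathbf O_{L,s-1}$ is left invertible, the cluster state at time $k$ is a fixed linear function of the cluster data at times $k,\dots,k+s-2$. Since $R\ge s-1$, the output $y_{a+R}(k+s-1)$ is a fixed linear function of that state and of the cluster inputs. Eliminating the state gives $p$ pairs that annihilate $W$. Their $\eta$-parts form the matrix $z^Rq^{s-1}I_p$ plus terms of lower degree in $q$, which is nonsingular. ■

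## Appendix B
## Proof of Theorem 1, part 2)

In a long record, signals reflected at the ends of the chain reach the cluster. We first show that they neither create nor destroy relations.

**Lemma 4.** *Let A.1 hold and let $D\ge4n$. A pair $(\eta,\zeta)$ of any depth annihilates all local records if and only if $\eta H=\zeta$.*

*Proof:* For rows $\xi_i\in K^{1\times n}$, consider the equations

$$\xi_i(qI-A)=\xi_{i+1}A_l+\xi_{i-1}A_r,\qquad \xi_iB=0. \tag{10}$$

*Step 1: a solution on all of $\mathbb Z$ is zero.* Regard it as a two-sided series $\xi=\sum_i\xi_iz^i$, on which Laurent polynomials act. Then $\xi(qI-\Lambda)=0$, so $\chi\xi=0$. Also $\xi\Lambda^jB=q^j\xi B=0$ for all $j$. By A.1, the controllability matrix has a nonzero minor $\theta(z)$ of order $n$, and $\theta\xi=0$.

Each nonzero root $z_0$ of $\theta$ is a complex number, and $\chi(z_0,q)\ne0$. Hence $\theta$ and $\chi$ are coprime in $K[z,z^{-1}]$. Bézout's identity gives $\xi=0$.

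*Step 2: if* (10) *holds for $1-2n\le i\le2n$, then $\xi_0=\xi_1=0$.* Let $V_t\subseteq K^{1\times 2n}$ be the space of pairs $(\xi_0,\xi_1)$ that extend to a solution of (10) for $i=1,\dots,t$. These spaces decrease, and $V_{t+1}$ is obtained from $V_t$ by a rule that does not depend on $t$. Therefore $V_{2n}=V_{2n+1}$, and every pair in $V_{2n}$ extends indefinitely to the right. The same argument applies to the left. So $(\xi_0,\xi_1)$ belongs to a solution on $\mathbb Z$ and vanishes by Step 1.

*Step 3: relations annihilate the records.* Let $\eta H=\zeta$. By Lemma 1, the quotient $\xi$ in (5) satisfies

$$\xi(qI-\Lambda)=\eta C,\qquad \xi B=\zeta. \tag{11}$$

Assign the coefficient of $z^l$ to the site $a+l$. Then (10) holds at all sites outside the cluster. By Step 2, $\xi$ vanishes at distance greater than $2n$ from the cluster. Hence (6) applies, and its right-hand side is zero.

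*Step 4: the converse.* Let $(\eta,\zeta)$ annihilate all local records. View $\eta$ and $\zeta$ as rows over $K$ indexed by the sites $1,\dots,N$, and put $\xi=\eta\,\mathcal C(qI-\mathcal A)^{-1}$. The hypothesis says that $\xi\mathcal B=\zeta$. With $\xi_0=\xi_{N+1}=0$, equation (10) holds at every site of the chain outside the cluster.

By Step 2, $\xi$ has two adjacent zero entries on each side of the cluster. Replace all entries beyond them by zero. The result is a Laurent polynomial that satisfies (11), and so $\eta H=\zeta$. ■

*Construction of $\Sigma'$.* Since $L\le\mu$, the $\eta$-parts of $\mathcal N_L$ have rank less than $p$ over $\mathbb R(z,q)$. Hence there is a nonzero polynomial column $v(z,q)$ with $\eta v=0$ for all of them. Let $v$ have degree at most $g$ in each variable, and put

$$M=L+n,\qquad M'=M+2g+1,\qquad \Delta=z^Mq^{-M'}v\,\mathbf e_1^T .$$

Each term of $\Delta$ has the form $c\,z^iq^{-j}\mathbf e_1^T$ with $c\in\mathbb R^p$ and $0\le i\le M+g<j$. For each term, add $j$ scalar states $\omega^{(1)},\dots,\omega^{(j)}$ to the subsystem, governed by

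$$
q\omega^{(1)}=\mathbf e_1^Tu,\qquad
q\omega^{(t+1)}=\begin{cases}z\omega^{(t)},&1\le t\le i,\\ \omega^{(t)},&i<t<j,\end{cases}
$$

and add $c\,\omega^{(j)}$ to the output. This defines a subsystem $\Sigma'$ of the form (1), with $H'=H+\Delta\ne H$. The added dynamics are nilpotent and decoupled from $x$, so stability is preserved.

*The relations agree.* Let $(\eta,\zeta)$ have degree less than $L$ in $z$. If $\eta H=\zeta$, then $\eta\Delta=0$ and $\eta H'=\zeta$.

If $\eta H'=\zeta$, then $\eta\Delta=\zeta-\eta H$. The coefficient of $z^0$ in $\chi$ is nonzero, so $H$ has degree at most $n$ at $z=\infty$ by (2). The right-hand side therefore has degree at most $L-1+n<M$. A nonzero $\eta\Delta$ has degree at least $M$. Thus $\eta\Delta=0$ and $\eta H=\zeta$. In particular, informativity means the same for both networks.

*The records agree.* Let $D\ge D_0=4n+M+g$. For the same input and a start from rest, $y'=y+\Delta u$ on the cluster. So $(\eta,\zeta)$ annihilates the local records of $\Sigma'$ if and only if

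$$\big(q^{M'}\eta,\ q^{M'}(\zeta-\eta\Delta)\big)$$

annihilates those of $\Sigma$ on the cluster extended by $M+g$ sites to the right. The extended cluster has margin at least $4n$. By Lemma 4, the condition is equivalent to $\eta H'=\zeta$, and hence to $\eta H=\zeta$.

By Lemma 4 again, the local records of the two networks have the same annihilators. For each length they form finite-dimensional vector spaces, so they coincide. ■

## Appendix C
## Proof of Theorem 2

Assumption A.1 is generic, because it holds when $A_l=A_r=0$ and $(A,B)$ is controllable.

Apply (F1), with $\mathbb F=K$, to the $p$-dimensional space $\{(\eta,\zeta):\eta H=\zeta\}$ over $K(z)$. Denominators in $q$ can be cleared, so

$$\mu=\kappa_p,\qquad \dim_K\mathcal N_L=\sum_{t=1}^p\max\{0,L-\kappa_t\}. \tag{12}$$

*Step 1: a lower bound for every subsystem.* Let $\underline A,\underline B,\underline C$ be the global matrices of a chain of length $L$. Let $\underline D=[\,\mathbf e_1\otimes A_l\ \ \mathbf e_L\otimes A_r\,]$, and put

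$$
G_L(q)=\begin{bmatrix}\underline C(qI-\underline A)^{-1}\underline B&\underline C(qI-\underline A)^{-1}\underline D\\-I&0\end{bmatrix}.
$$

Suppose that $(\eta,\zeta)$ is in the left kernel of $G_L$. Then $\xi=\eta\underline C(qI-\underline A)^{-1}$ satisfies $\xi\underline B=\zeta$ and $\xi\underline D=0$. Extended by zero, it satisfies (11). Hence this kernel is contained in $\mathcal N_L$.

Since $\operatorname{rank}G_L\le Lm+\delta$, the kernel has dimension at least $Lp-\delta$. For large $L$, (12) now gives $\sum_t\kappa_t\le\delta$.

*Step 2: reduction to one example.* We claim that for each $L$, generically,

$$\dim_K\mathcal N_L\le\max\{0,Lp-\delta\}. \tag{13}$$

The equation $\eta\Psi=\chi\zeta$ is a linear system in the $z$-coefficients of $(\eta,\zeta)$. Its entries are polynomial in $q$ and in the parameters, and specialization cannot raise its rank. It suffices to prove the bound for one subsystem at $q=0$.

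Put $k=\max\{0,\delta-n\}$, and let $-\Lambda(z)$ be diagonal with the following entries:

- $k$ *double* modes $(z-\lambda)(z-\lambda')/z$;
- $r_r-k$ *single* modes $z-\lambda$ and $r_l-k$ *single* modes $(z-\lambda)/z$;
- ones in the remaining positions.

The $\delta$ roots are distinct nonzero real numbers. The coupling ranks are $r_l$ and $r_r$, and the number of single modes is $k_1=\min\{\delta,2n-\delta\}$.

Let every row of $B$ be $\mathbf e_1^T$, and let $c_j$ be the $j$-th column of $C$. If $\eta(z)H(z,0)$ is a polynomial, then

$$\eta(\lambda)c_j=0\quad\text{for every root }\lambda\text{ of mode }j. \tag{14}$$

*Step 3: choice of $C$.* Write $\delta=b_1+\dots+b_p$ with each $b_t\in\{\lfloor\delta/p\rfloor,\lceil\delta/p\rceil\}$. We choose $C$ so that the solutions of (14) of degree less than $L$ have dimension

$$\sum_t\max\{0,L-b_t\}=\max\{0,Lp-\delta\}. \tag{15}$$

Assigning mode $j$ to output $t$ means setting $c_j=\mathbf e_t$. An output that is assigned exactly $b_t$ roots contributes $\max\{0,L-b_t\}$. Let $o$ be the number of odd $b_t$. The numbers $o$, $\delta$ and $k_1$ have the same parity.

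If $k_1\ge o$, assign one single mode to each output with odd $b_t$. Fill the remaining places with double modes and pairs of single modes. This gives (15).

If $k_1<o$, then $k_1<\delta$. Hence $\delta>n\ge p$ and $k_1=2n-\delta$. The odd $b_t$ have a common value $b$. If $b=1$, all the $b_t$ are 1 or 2, and $o=2p-\delta\le k_1$, a contradiction. So $b\ge3$.

Assign one single mode to each of $k_1$ outputs with odd $b_t$. Fill these outputs, and those with even $b_t$, with double modes. Group the remaining outputs in pairs. For a pair $(t,t')$, assign $(b-1)/2$ double modes to each member, and let $\pi_t,\pi_{t'}$ be the monic polynomials with the assigned roots. Give one further double mode the column $\mathbf e_t+\mathbf e_{t'}$. Choose its roots so that the non-constant function $\pi_t/\pi_{t'}$ takes different values at them.

A solution of degree less than $b$ has components $\alpha\pi_t$ and $\alpha'\pi_{t'}$ with constant $\alpha,\alpha'$. The two conditions from the further mode force $\alpha=\alpha'=0$. The $2b$ conditions on this pair therefore admit only the zero solution for $L\le b$, and are independent for $L\ge b$. The pair contributes $2\max\{0,L-b\}$. This proves (15), and hence (13).

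*Step 4: conclusion.* For $L_1=\lceil\delta/p\rceil$, equations (12) and (13) and Step 1 give

$$\sum_t\max\{0,L_1-\kappa_t\}\le L_1p-\delta\le\sum_t(L_1-\kappa_t).$$

So $\kappa_t\le L_1$ for every $t$, and $\sum_t\kappa_t=\delta$. Therefore $\mu=\kappa_p=L_1$, which is 1).

For $L=\mu+1$, it follows that $\dim_K\mathcal N_L=Lp-\delta$. By Step 1, $\mathcal N_L$ equals the left kernel of $G_L$, whose McMillan degree is at most $Ln$. Using $G_L$ in Step II of Appendix A proves 2).

For $L\le\delta/p$, (13) gives $\mathcal N_L=0$. By Lemma 4, the local records have no nonzero annihilator, which is 3). ■

## Appendix D
## Proof of Theorem 3

Put $\tau=\sqrt{\log(2/\varepsilon)/h}$. The constants in $O(\cdot)$ depend only on the quantities listed in the theorem. The condition on $h$ gives $\tau\le c^{-1/4}h^{-1/4}$. By taking $c$ large, we may assume that each $O(\tau)$ term below is less than $h^{-1/4}/2$, and that $h^{-1/4}$ is below any fixed positive constant.

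*Step 1: the covariance.* The covariance of $w(k)$ is $\Gamma=\Gamma_0+\sigma^2E_y$, where $\Gamma_0$ is the noise-free covariance. By Lemma 1, $\mathcal N_{L,s}$ lies in the left kernel of $\Gamma_0$.

Let $G$ map $u(k-n),\dots,u(k+s-1)$ to their contribution to $w(k)$. These inputs are independent of $x(k-n)$, so $\Gamma_0\succeq\alpha GG^T$. By (7), $GG^T$ does not depend on $N$, and its left kernel is $\mathcal N_{L,s}$. Hence the left kernel of $\Gamma_0$ is $\mathcal N_{L,s}$, and the positive eigenvalues of $\Gamma_0$ are bounded below independently of $N$.

*Step 2: concentration.* For a unit vector $v$, the Gaussian process $v^Tw(k)$ has spectral density bounded by a constant, by assumptions 2)–4). The covariance matrix of $h$ consecutive values therefore has eigenvalues at most some constant $c_1$. The bound for weighted chi-square sums in [18, Lemma 1] gives

$$\Pr\Big(|v^T(\hat\Gamma-\Gamma)v|>2c_1\big(\sqrt{t/h}+t/h\big)\Big)\le2e^{-t}.$$

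Apply this to the vectors $\mathbf e_i$ and $(\mathbf e_i+\mathbf e_j)/\sqrt2$, $i<j$, with $t=\log(2d^2/\varepsilon)$. With probability at least $1-\varepsilon$, we obtain $\|\hat\Gamma-\Gamma\|=O(\tau)$.

*Step 3: the kernel.* The input block of $\Gamma_0$ is at least $\alpha I$, and $\Gamma_0$ is singular. The Schur complement of that block in $\Gamma$ therefore has smallest eigenvalue $\sigma^2$. It follows that $|\hat\sigma^2-\sigma^2|=O(\tau)$, and that $\hat\Gamma-\hat\sigma^2E_y$ is within $O(\tau)$ of $\Gamma_0$.

By Weyl's inequality, the threshold $h^{-1/4}$ separates the perturbed zero eigenvalues from the others. The Davis–Kahan theorem [19] bounds the change of the spectral projector by a constant times the perturbation divided by the gap. Thus $\|\hat\Pi-\Pi\|=O(\tau)$, where $\Pi$ is the orthogonal projector onto $\mathcal N_{L,s}$.

*Step 4: the linear system.* Write (8), formed from $\Pi$, as $\Phi x=b$. The matrix $\Phi$ and the vector $b$ are linear in $\Pi$ and independent of $N$. By Appendix A, the system is solvable, and every solution contains $F_0,\dots,F_{J-1}$. In particular, the pseudo-inverse solution $\Phi^+b$ does.

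The system formed from $\hat\Pi$ differs from it by $O(\tau)$. After truncation, its matrix $\hat\Phi$ has the same rank as $\Phi$, with $\|\hat\Phi-\Phi\|=O(\tau)$ and $\|\hat\Phi^+\|=O(1)$. For matrices of equal rank, Wedin's bound [19] states that

$$\|\hat\Phi^+-\Phi^+\|\le2\|\hat\Phi^+\|\,\|\Phi^+\|\,\|\hat\Phi-\Phi\|.$$

Hence $\|\hat\Phi^+\hat b-\Phi^+b\|=O(\tau)$. ■

## References

[1] C. Yu, M. Verhaegen and A. Hansson, "Subspace identification of large-scale 1D homogeneous networks," arXiv:1702.03539, 2017. Theorem numbers refer to this version. See also "Subspace identification of local systems in one-dimensional homogeneous networks," *IEEE Trans. Autom. Control*, vol. 63, pp. 1126–1131, 2018.

[2] B. Bamieh, F. Paganini and M. A. Dahleh, "Distributed control of spatially invariant systems," *IEEE Trans. Autom. Control*, vol. 47, 2002.

[3] A. Haber and M. Verhaegen, "Subspace identification of large-scale interconnected systems," arXiv:1309.5105, 2013.

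[4] N. Matni and A. Rantzer, "Low-rank and low-order decompositions for local system identification," arXiv:1403.7175, 2014.

[5] C. Yu and M. Verhaegen, "Subspace identification of individual systems operating in a network (SI²ON)," *IEEE Trans. Autom. Control*, vol. 63, 2018.

[6] C. Yu, J. Chen and M. Verhaegen, "Subspace identification of individual systems in a large-scale heterogeneous network," *Automatica*, vol. 109, 108517, 2019.

[7] J. V. Galvão da Mata, A. Hansson and M. S. Andersen, "Prediction error method for identification of subnetworks of dynamical systems," arXiv:2610.06554, 2026.

[8] M. Ali, S. S. Chughtai and H. Werner, "Identification of spatially interconnected systems," *Proc. IEEE Conf. Decision and Control*, 2009.

[9] J. C. Willems, "From time series to linear system, Parts I and II," *Automatica*, vol. 22, 1986.

[10] I. Markovsky and F. Dörfler, "Identifiability in the behavioral setting," *IEEE Trans. Autom. Control*, vol. 68, 2023.

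[11] A. Bharti and D. Pal, "From 2D system to 1D system via restriction to a vertical strip: applications to time-controllability and zero-time-controllability," arXiv:2610.08415, 2026.

[12] J. C. Willems, P. Rapisarda, I. Markovsky and B. De Moor, "A note on persistency of excitation," *Syst. Control Lett.*, vol. 54, 2005.

[13] M. J. Levin, "Estimation of a system pulse transfer function in the presence of noise," *IEEE Trans. Autom. Control*, vol. 9, 1964.

[14] B. L. Ho and R. E. Kalman, "Effective construction of linear state-variable models from input/output functions," *Regelungstechnik*, vol. 14, 1966.

[15] Z. Alkhoury, M. Petreczky and G. Mercère, "Comparing global input-output behavior of frozen-equivalent LPV state-space models," arXiv:1703.03679, 2017.

[16] G. D. Forney, "Minimal bases of rational vector spaces, with applications to multivariable linear systems," *SIAM J. Control*, vol. 13, 1975.

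[17] G. Verghese, P. Van Dooren and T. Kailath, "Properties of the system matrix of a generalized state-space system," *Int. J. Control*, vol. 30, 1979.

[18] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," *Ann. Statist.*, vol. 28, 2000.

[19] G. W. Stewart and J.-G. Sun, *Matrix Perturbation Theory*. Academic Press, 1990.
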